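\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[GNEPs with many quasi-linear constraints]
{Exact screening and sharp branch counts for generalized Nash equilibrium problems with many quasi-linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Nie, Tang and Zhong compute all equilibria of a polynomial game with quasi-linear constraints and finitely many KKT points by solving a family of branch problems. For $m$ constraints in $n$ variables, the family has up to order $m^n$ members. We give a screening algorithm that loses no equilibrium and leaves $O(\mu^n)$ branches and constraints, for fixed dimension and degree. The parameter $\mu\le m+1$ measures how many constraints are nearly active together. If the constraints of any such game are perturbed by noise of size $\sigma$, the expected number of branches is $O(\sigma^{-n/2})$ for log-Lipschitz noise, independently of $m$, and it is polylogarithmic in $m$ for Gaussian noise. In the first case the whole equilibrium set, finite or not, is computed in expected time linear in $m$. Neither convexity nor boundedness is assumed. Both orders $\mu^n$ and $\sigma^{-n/2}$ are attained.
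\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), each of $N$ players minimizes a cost over a set that depends on what the others do. Player $i$ controls a vector $x_i\in\re^{n_i}$. We put $x=(x_1,\ldots,x_N)\in\re^n$ and write $x_{-i}$ for the blocks other than $x_i$. Given nonzero polynomials $g_1,\ldots,g_m$ and label sets $L_1,\ldots,L_N$ with union $[m]=\{1,\ldots,m\}$, player $i$ solves
\begin{equation}\label{eq:GNEP}
\mathrm{F}_i(x_{-i}):\quad
\left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i}} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_j(x_i,x_{-i})\ge 0\quad (j\in L_i),
\end{array}\right.
\end{equation}
where $f_i$ is a polynomial. The sets $L_i$ may overlap, so shared constraints are allowed. The constraints are assumed to be \emph{quasi-linear}:
\begin{equation}\label{eq:ql}
g_j(x)=a_{i,j}^Tx_i-b_{i,j}(x_{-i})\qquad (j\in L_i),
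\end{equation}
with constant vectors $a_{i,j}$ and polynomials $b_{i,j}$. Let $X_i(x_{-i})$ be the feasible set of \eqref{eq:GNEP}, and let $X=\{x: g_1(x)\ge0,\ldots,g_m(x)\ge 0\}$. A point $x$ is a \emph{generalized Nash equilibrium} (GNE) if every $x_i$ is a global minimizer of $\mathrm F_i(x_{-i})$. We write $\mc S$ for the set of GNEs and $\mc K$ for the set of points that satisfy the Karush--Kuhn--Tucker (KKT) conditions of all players. By \eqref{eq:ql}, $\mc S\subseteq\mc K$.

For a survey of GNEPs, see \cite{FK}. Polynomial games can be solved globally by Moment-SOS relaxations with Lagrange multiplier expressions \cite{NT,NTZ}, or by polyhedral homotopies \cite{LT}. Both approaches become expensive when $m$ is large. For that situation, Choi, Nie, Tang and Zhong \cite{CNTZ} use the partial Lagrange multiplier expressions of \cite{NYZ} to write
\begin{equation}\label{eq:old}
\mc K=\bigcup_{J\in\mc P}\mc K_J .
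\end{equation}
Here a \emph{branch} $J\in\mc P$ chooses, for each player $i$, a basis among the vectors $a_{i,j}$. Their main theorem \cite[Theorem~4.6]{CNTZ} says that if $\mc K$ is finite, then processing every $J\in\mc P$ yields all GNEs or shows that there are none. Finiteness of $\mc K$ holds for generic data \cite{NRT}. The same enumeration is used for bilevel and semi-infinite programs \cite{HNZ,NYZ}. A recent method for local equilibria \cite{JTZZ} has no branches, but it imposes one matrix inequality for each subset of a player's inequality constraints.

The family $\mc P$ can have order $m^n$ members, and each branch problem carries all $m$ constraints. The authors of \cite{CNTZ} name this enumeration as a limitation of their method. They suggest discarding branches when one knows beforehand that certain constraints cannot be active together.

\subsection*{Contributions}
We show how to discard branches without such prior knowledge, and we bound the number that remain. Throughout, $d\ge1$ bounds the degrees of all $f_i$ and $g_j$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $d$.

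The bounds use an \emph{effective number of constraints}
\[
\mu=\inf_{0<\rho\le1}\gamma(\rho)/\sqrt\rho\ \le\ m+1 .
\]
For a fixed game, $\gamma(\rho)-1$ is the largest number of one player's constraints that are within $\rho$ of being active at a point where they all hold up to $\rho$. Section~\ref{ssc:mu} gives the precise definition, which also covers random constraints. The results are the following.

\begin{itemize}
\item For every GNEP \eqref{eq:GNEP}--\eqref{eq:ql}, the family $\mc P$ in \eqref{eq:old} and in \cite[Theorem~4.6]{CNTZ} can be replaced by a subfamily of size $O(\mu^n)$. Moreover, all but $O(\mu^n)$ constraints can be deleted without changing any $X_i(x_{-i})$. The reduction solves only convex programs, has no tuning parameter, and takes $O(m\mu^n)$ expected operations (Theorem~\ref{thm:main}).

\item Even if $\mc K$ is infinite, the set $\mc S$ can be computed in $O(m\mu^n+\mu^{C})$ expected operations, where $C$ depends only on $n$ (Corollary~\ref{cor:cad}).

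\item If arbitrary constraints are perturbed by independent noise of size $\sigma$, the expected number of branches is $O(\min\{m,\sigma^{-1/2}\}^n)$ for log-Lipschitz noise and $O((\sqrt{\log m}/\sigma+\log m)^{n/2})$ for Gaussian noise (Theorem~\ref{thm:smooth}).

\item If $d\ge 2$ and no player owns more than half of the variables, the orders $\mu^n$ and $\min\{m,\sigma^{-1/2}\}^n$ are attained, even by the number of GNEs (Theorem~\ref{thm:lower}). In particular, no bound in terms of $m$ alone can improve the order $m^n$ of \cite{CNTZ}.
\end{itemize}

The third result is a smoothed analysis in the sense of Spielman and Teng \cite{ST}. Its closest predecessors count the faces of perturbed convex hulls \cite{DGGT,HLZ}. For instance, \cite[Theorem~4]{HLZ} bounds the expected number of edges of a Gaussian-perturbed polygon by $O((\sqrt{\log m}/\sigma+\log m)^{1/2})$. Those results do not apply directly to $X$, which may be curved, nonconvex, disconnected and unbounded.

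Several ingredients of the proofs are borrowed. Our grid of convex programs adapts Dudley's nearest-point construction \cite{Dud} to nonconvex sets, and our nearly active sets play the role of the collectors in \cite{AAFM,DGGT}. The charts come from toric compactification \cite{Ful}. Counting violated constraints by deleting them is a technique from geometric and scenario optimization \cite{CC,GW,Mat}. Treating a Gaussian density as log-Lipschitz outside its tails follows \cite{DH}.

Section~\ref{sec:pre} defines $\mu$ and states the results we quote. Section~\ref{sec:screen} develops the screening, and Section~\ref{sec:solve} proves the main theorem. Perturbed constraints are treated in Section~\ref{sec:smooth} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:con} discusses limitations.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
The Euclidean norm and the spectral norm are both written $\|\cdot\|$. The $k$th scalar coordinate of $x\in\re^n$ is $x_{[k]}$, and $\mathbf 1$ is the all-ones vector. The set of exponents $\alpha\in\N^n$ of total degree at most $d$ is $\N^n_d$. We put $Q=[0,1]^n$ and $t_+=\max\{t,0\}$. For a random variable $Z$, let $\|Z\|_{L^k}=(\Ex|Z|^k)^{1/k}$. An \emph{operation} is an exact arithmetic operation or comparison of real numbers. We assume $m\ge2$.

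\subsection{Branches and partial Lagrange multiplier expressions}
Let $\mc P_i$ consist of the sets $J_i\subseteq L_i$ for which $(a_{i,j})_{j\in J_i}$ is a basis of the span of $\{a_{i,j}:j\in L_i\}$. Put $\mc P=\mc P_1\times\cdots\times\mc P_N$. If $A_{i,J_i}$ is the matrix with rows $a_{i,j}^T$ $(j\in J_i)$, the partial Lagrange multiplier expression is
\[
\lambda_{i,J_i}(x)=(A_{i,J_i}A_{i,J_i}^T)^{-1}A_{i,J_i}\nabla_{x_i}f_i(x).
\]
For $J\in\mc P$, the set $\mc K_J$ consists of the points $x\in X$ such that, for all $i$,
\[
\nabla_{x_i}f_i(x)=A_{i,J_i}^T\lambda_{i,J_i}(x),\qquad
0\le\lambda_{i,J_i}(x)\perp (g_j(x))_{j\in J_i}.
\]
Equivalently, $x\in\mc K_J$ if and only if $x\in X$ and each player $i$ has a KKT multiplier vector at $x$ that is supported in $J_i$.

Algorithm~4.2 of \cite{CNTZ}, which we call the \emph{branch solver}, optimizes a generic positive definite quadratic polynomial over subsets of $\mc K_J$. It tests each point found by solving the players' problems.

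\begin{theorem}[{\cite[Theorem~4.4]{CNTZ}}]\label{thm:branch}
If $\mc K_J$ is finite, the branch solver terminates and returns $\mc S\cap\mc K_J$.
\end{theorem}

\subsection{The effective number of constraints}\label{ssc:mu}
For $E\subseteq\N^n_d$, let $v_E(x)=(x^\alpha)_{\alpha\in E}$. For each $j$, fix a set $E_j\subseteq \N^n_d$ that contains $0$ and the exponents of $g_j$, and write $g_j=c_j^Tv_{E_j}$. The \emph{normalized slack} of the $j$th constraint is
\[
s_j(x)=\frac{g_j(x)}{\|c_j\|\,\|v_{E_j}(x)\|_\infty}.
\]
To treat fixed and perturbed games together, we let $c_1,\ldots,c_m$ be independent nonzero random vectors for which \eqref{eq:ql} holds. Their laws are arbitrary. A fixed game is the case in which every $c_j$ is constant.

For $0<\rho\le1$, let $Z_i(\rho)$ be the set of $x\in\re^n$ for which the event ``$s_j(x)\ge-\rho$ for all $j\in L_i$'' has positive probability. Define
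\begin{equation}\label{eq:mu}
\gamma(\rho)=\max_{i\in[N]}\ \sup_{x\in Z_i(\rho)}
\frac{1+\sum_{j\in L_i}\Pb(s_j(x)\le\rho)}{1+\sum_{j\in L_i}\Pb(s_j(x)<-\rho)},
\qquad
\mu=\inf_{0<\rho\le1}\frac{\gamma(\rho)}{\sqrt\rho},
\end{equation}
where an empty supremum equals $1$. The function $\gamma$ is nondecreasing, and $1\le\mu\le\gamma(1)\le m+1$. For a fixed game the denominator equals $1$ on $Z_i(\rho)$, so $\gamma$ has the meaning given in the introduction.

\begin{example}\label{ex:net}
Let $n\ge2$ and let $\theta>0$ be small. For each $i$, let $w$ run through a maximal $\theta$-separated subset of the unit sphere of $\re^n$. Give player $i$ the constraints $2\pm x_{[k]}\ge0$ $(k\in[n])$ and
\[
g_{i,w}(x)=1-w^Tx+\tfrac1{8n}\|x_{-i}-w_{-i}\|^2\ge0 .
\]
Then $m$ has order $\theta^{1-n}$ and $|\mc P|$ has order $m^n$.

Take the sets $E_j$ minimal, and let $x\in Z_i(\theta^2)$ and $r=\|x\|$. The box constraints give $\|x\|_\infty\le3$, so slacks and normalized slacks agree up to constant factors. If $r\ge1$, the point $w$ closest to $x/r$ gives
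\[
g_{i,w}(x)\le 1-r+\tfrac1{8n}(r-1)^2+O(\theta^2)\le-\tfrac12(r-1)+O(\theta^2).
\]
Hence $r\le1+O(\theta^2)$. For every $w$ we have $2g_{i,w}(x)\ge\|x-w\|^2+1-r^2$. So a normalized slack of at most $\theta^2$ forces $\|x-w\|=O(\theta)$, which holds for $O(1)$ points $w$. Thus $\gamma(\theta^2)=O(1)$ and $\mu^n=O(m^{n/(n-1)})$.
\end{example}

\subsection{Two algorithmic tools}\label{ssc:tools}
A real function $\mathrm{val}$ on the subsets of an $m$-element set is an \emph{LP-type problem} if it is monotone under inclusion and has the following locality property. Whenever $F\subseteq G$ and $\mathrm{val}(F)=\mathrm{val}(G)<\mathrm{val}(G\cup\{j\})$, also $\mathrm{val}(F)<\mathrm{val}(F\cup\{j\})$. Suppose that every set has a subset of bounded size with the same value. Then a randomized algorithm finds such a subset of the ground set with an expected number $O(m)$ of comparisons between values of sets of bounded size \cite{MSW}.

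Given $s$ polynomials of bounded degree in a fixed number of variables, one can compute a cylindrical algebraic decomposition on whose cells they have constant signs. The output includes a sample point, the dimension and the signs for each cell. The number of operations is polynomial in $s$, with an exponent that depends only on the number of variables. In particular, a first-order sentence over $\re$ of bounded size is decided with $O(1)$ operations on its coefficients. See \cite[Chapter~11]{BPR}.

\section{Screening the constraints}\label{sec:screen}

This section is deterministic: the coefficient vectors are fixed. We first pass from $\re^n$ to finitely many cubes. We then find all sets of constraints that can be active together by solving convex programs on these cubes.

\subsection{Charts}

\begin{lemma}\label{lem:chart}
There are a finite set $\mc C$ of \emph{charts}, an integer $\kappa\ge1$, and vectors $v_E^\tau(z)$ of signed monomials in $z\in\re^n$, for $\tau\in\mc C$ and $0\in E\subseteq\N^n_d$, with the following properties. They depend only on $n$ and $d$, and the polynomials $p_j^\tau=c_j^Tv^\tau_{E_j}/\|c_j\|$ satisfy:
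\begin{itemize}
\item[(i)] For each $x\in\re^n$ there are $\tau\in\mc C$ and $z\in Q$ with $s_j(x)=p_j^\tau(z)$ for all $j$.
\item[(ii)] For each $\tau\in\mc C$, $z\in Q$ and $\eta>0$ there is $x\in\re^n$ with $|s_j(x)-p_j^\tau(z)|<\eta$ for all $j$ and all values of $c_j$.
\item[(iii)] On $Q$ we have $\|\nabla p_j^\tau\|\le\kappa$ and $\|\nabla^2p_j^\tau\|\le\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
The hyperplanes $(\alpha-\beta)^Tw=0$, for distinct $\alpha,\beta\in\N^n_d$, cut $\re^n$ into finitely many closed rational cones. By Carath\'eodory's theorem, each is a finite union of cones spanned by $n$ integer vectors. A chart $\tau$ consists of one of these tuples $(w_1,\ldots,w_n)$ and a sign vector $\varsigma\in\{\pm1\}^n$.

For $z\in(0,1]^n$, let $x$ be the point with signs $\varsigma$ and
\[
(\log|x_{[k]}|)_{k\in[n]}=-\sum_{r=1}^n(\log z_r)\,w_r .
\]
As $\tau$ and $z$ vary, we obtain exactly the points with no zero coordinate. None of the hyperplanes crosses the cone of $\tau$. So each $E$ has an element $\alpha^*$ with $(\alpha^*-\alpha)^Tw_r\ge0$ for all $\alpha\in E$ and all $r$. Then $\|v_E(x)\|_\infty=|x^{\alpha^*}|$ and
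\[
\frac{x^\alpha}{\|v_E(x)\|_\infty}=\varsigma^\alpha\prod_{r=1}^nz_r^{(\alpha^*-\alpha)^Tw_r}\qquad(\alpha\in E).
\]
Let $v_E^\tau(z)$ be the vector of these monomials.

Every $E$ contains $0$, so the map $x\mapsto(v_E(x)/\|v_E(x)\|_\infty)_E$ is continuous on $\re^n$. The closure of its image is therefore the compact set $\bigcup_\tau\{(v_E^\tau(z))_E:z\in Q\}$. This gives (i) and (ii). Part (iii) holds for a large $\kappa$, since only finitely many monomials occur and $c_j/\|c_j\|$ is a unit vector.
\end{proof}

\subsection{The screening programs}
Fix a chart $\tau$ and a point $y\in\re^n$, and write $p_j=p_j^\tau$. For $G\subseteq[m]$, consider
\begin{equation}\label{eq:prox}
\min_{z\in Q}\ \phi_G(z)+\kappa\|z-y\|^2,
\qquad\text{where}\quad
\phi_G(z)=\max\Big\{0,\ \max_{j\in G}\big(-p_j(z)\big)\Big\}.
\end{equation}
By Lemma~\ref{lem:chart}(iii), the objective is a maximum of functions whose Hessians are at least $\kappa I$ on $Q$. So \eqref{eq:prox} is a convex program with a unique minimizer $z_G$. Put $t_G=\phi_G(z_G)$ and $\omega(G)=(z_G,t_G)$. We say that a label $j$ \emph{violates} a pair $(z,t)$ if $p_j(z)<-t$. No label of $G$ violates $\omega(G)$.

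The next facts are standard for LP-type problems (compare \cite{Mat}). We include proofs, since we assume no general position.

\begin{lemma}\label{lem:core}
The following hold for every $G\subseteq[m]$.
\begin{itemize}
\item[(i)] If $G\subseteq G'$ and no label of $G'$ violates $\omega(G)$, then $\omega(G')=\omega(G)$.
\item[(ii)] The set $G$ has a \emph{core}, that is, a subset $B$ with $|B|\le n+1$ and $\omega(B)=\omega(G)$. If $T$ is disjoint from $B$, then $\omega(G\setminus T)=\omega(G)$.
\item[(iii)] There are at most $(n+1)^k$ sets $T\subseteq G$ with $|T|=k$ such that all labels of $T$ violate $\omega(G\setminus T)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\phi_{G'}\ge\phi_G$, with equality at $z_G$.

(ii) Consider those of the functions $0$ and $-p_j$ $(j\in G)$ that equal $t_G$ at $z_G$. By the optimality condition for \eqref{eq:prox} and Carath\'eodory's theorem, there is a convex combination $\psi$ of at most $n+1$ of them such that $z_G$ minimizes $\psi(z)+\kappa\|z-y\|^2$ over $Q$. Let $B$ be the set of labels used. Then $\psi\le\phi_B\le\phi_G$, with equalities at $z_G$, so $\omega(B)=\omega(G)$. The last claim is (i) applied to $B\subseteq G\setminus T$.

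(iii) This is clear for $k=0$. For $k\ge1$, such a set $T$ must meet a fixed core $B$, by (ii). If $j\in T\cap B$, then $T\setminus\{j\}$ is a set of the same kind for $G\setminus\{j\}$. The bound follows by induction.
\end{proof}

We solve \eqref{eq:prox} for $y$ on a grid. Let $\nu=\lceil2(n+1)\sqrt\kappa\rceil$. For a \emph{level} $\ell\in\N$, put
\[
\rho=4^{-\ell},\qquad \eps=\frac{\rho}{2(n+2)} .
\]
Divide $[-\frac12,\frac32]^n$ into $(\nu2^\ell)^n$ equal cubes, and let $Y_\ell$ be the set of their centers. The next lemma shows that this grid, whose mesh has order $\sqrt\rho$, resolves slacks of order $\rho$.

\begin{lemma}\label{lem:grid}
Let $\bar z\in Q$, and let $\psi$ be a convex combination of $0$ and the functions $-p_j$ $(j\in G)$. Then there is $y\in Y_\ell$ for which the minimizer $z_G$ of \eqref{eq:prox} satisfies
\begin{align}
\psi(z_G)+\kappa\|z_G-y\|^2&\ge\psi(\bar z)+\kappa\|\bar z-y\|^2-\eps,\label{eq:g1}\\
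t_G-\psi(z_G)&\le\phi_G(\bar z)-\psi(\bar z)+\eps.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
The point $\bar y=\bar z+\nabla\psi(\bar z)/(2\kappa)$ lies in $[-\frac12,\frac32]^n$. Choose $y\in Y_\ell$ with $\|y-\bar y\|^2\le n\rho/\nu^2$. The function $h(z)=\psi(z)+\kappa\|z-y\|^2$ has Hessian at least $\kappa I$ on $Q$, and $\nabla h(\bar z)=2\kappa(\bar y-y)$. So for all $z\in Q$,
\[
h(\bar z)-h(z)\le\frac{\|\nabla h(\bar z)\|^2}{2\kappa}=2\kappa\|\bar y-y\|^2\le\frac{n\rho}{2(n+1)^2}\le\eps .
\]
This proves \eqref{eq:g1}. By optimality, $t_G+\kappa\|z_G-y\|^2\le\phi_G(\bar z)+\kappa\|\bar z-y\|^2$. Subtracting \eqref{eq:g1} gives \eqref{eq:g2}.
\end{proof}

\subsection{A shorter expression of the KKT set}\label{ssc:short}
At level $\ell$, the \emph{nearly active set} of the program \eqref{eq:prox} is
\[
\Lambda(G,\tau,y)=
\begin{cases}
\{j\in G:\ p_j(z_G)\le\rho/2\}&\text{if }t_G\le\rho/2,\\
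\emptyset&\text{otherwise.}
\end{cases}
\]
Let $L_i^{(\ell)}\subseteq L_i$ be the union, over $\tau\in\mc C$ and $y\in Y_\ell$, of $\Lambda(L_i,\tau,y)$ and one core of $L_i$ for $(\tau,y)$.

Next, fix any $J^0\in\mc P$. For each $\tau\in\mc C$ and $y\in Y_\ell$, list all tuples $(I_1,\ldots,I_N)$ such that $I_i\subseteq L_i\cap\Lambda([m],\tau,y)$ and $(a_{i,j})_{j\in I_i}$ is linearly independent. Complete each $I_i$ to one set $J_i\in\mc P_i$ by adding labels from $J_i^0$. Let $\mc P^{(\ell)}\subseteq\mc P$ be the family of the resulting branches.

\begin{theorem}\label{thm:exact}
At every level $\ell$, replacing $L_i$ by $L_i^{(\ell)}$ leaves $X_i(x_{-i})$ unchanged for all $i$ and all $x_{-i}$, and
\[
\mc K=\bigcup_{J\in\mc P^{(\ell)}}\mc K_J .
\]
\end{theorem}

\begin{proof}
Let $G=L_i$, and suppose that a constraint in $G$ fails at $x$. We must find a constraint in $L_i^{(\ell)}$ that fails at $x$. Take $\tau$ and $\bar z$ for $x$ from Lemma~\ref{lem:chart}(i). Let $\eta=\phi_G(\bar z)>0$, and pick $j\in G$ with $p_j(\bar z)=-\eta$.

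Suppose $\eta>\eps$. Apply Lemma~\ref{lem:grid} to $\psi=-p_j$, and let $B$ be the core chosen for $(\tau,y)$. By $\omega(B)=\omega(G)$, the inequality $t_G\ge\psi(z_G)$, and \eqref{eq:g1},
\[
\phi_B(\bar z)+\kappa\|\bar z-y\|^2\ \ge\ t_G+\kappa\|z_G-y\|^2\ \ge\ \eta+\kappa\|\bar z-y\|^2-\eps .
\]
So $\phi_B(\bar z)>0$, and a constraint in $B$ fails at $x$.

Suppose $\eta\le\eps$. Apply Lemma~\ref{lem:grid} to $\psi=-p_j/2$. Then \eqref{eq:g2} gives
\[
t_G+\big(t_G+p_j(z_G)\big)\le3\eps\le\rho/2 .
\]
Both summands are nonnegative, so $j\in\Lambda(G,\tau,y)$. This proves the first claim.

For the second claim, let $G=[m]$ and $x\in\mc K$. By Carath\'eodory's theorem, each player $i$ has a multiplier vector supported in a set $I_i\subseteq L_i$ of active labels with linearly independent $a_{i,j}$. The union $I$ of these sets has at most $n$ elements. Take $\tau$ and $\bar z$ for $x$ as before, and apply Lemma~\ref{lem:grid} to
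\[
\psi=-\frac1{n+1}\sum_{j\in I}p_j .
\]
Since $\phi_G(\bar z)=\psi(\bar z)=0$, inequality \eqref{eq:g2} becomes
\[
(n+1-|I|)\,t_G+\sum_{j\in I}\big(t_G+p_j(z_G)\big)\le(n+1)\eps\le\rho/2 .
\]
All summands are nonnegative, and $n+1-|I|\ge1$. Hence $I\subseteq\Lambda([m],\tau,y)$. So some $J\in\mc P^{(\ell)}$ has $I_i\subseteq J_i$ for all $i$, and then $x\in\mc K_J$. The reverse inclusion holds by the definition of $\mc K_J$.
\end{proof}

\section{Solving GNEPs with many constraints}\label{sec:solve}

\subsection{The size of a nearly active set}
We return to independent random coefficients. The difficulty is that $z_G$ depends on all of them, while \eqref{eq:mu} concerns fixed points. We handle this by deleting $k$ constraints and inserting them again.

\begin{prop}\label{prop:moment}
Let $G$ be one of the sets $[m],L_1,\ldots,L_N$. Let $\tau\in\mc C$, $y\in Y_\ell$ and $\Lambda=\Lambda(G,\tau,y)$. For every integer $k\ge1$,
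\[
\big\|1+|\Lambda|\big\|_{L^k}\le2N(n+2)(k+1)\,\gamma(4^{-\ell}).
\]
\end{prop}

\begin{proof}
Let $\rho=4^{-\ell}$. For a nonrandom pair $\omega=(z,t)\in Q\times[0,\infty)$, define
\[
q_j(\omega)=\Pb(p_j(z)<-t),\qquad u_j(\omega)=\Pb(p_j(z)\le\rho/2).
\]
Evaluate these functions at the random pair $\omega(G)$, and put
\[
V=\sum_{j\in G}q_j(\omega(G)),\qquad
U=1_{\{t_G\le\rho/2\}}\sum_{j\in G}u_j(\omega(G)).
\]
They are measurable, because $\omega(G)$ is continuous in the coefficients. Below, $T$ runs through the $k$-element subsets of $G$, and $B$ is a core of $G$ for the given outcome.

\smallskip
\emph{Step 1: a bound for $V$.}
The vectors $c_j$ $(j\in T)$ are independent of each other and of $\omega(G\setminus T)$. Taking expectations in Lemma~\ref{lem:core}(iii) therefore gives
\[
\Ex\sum_T\prod_{j\in T}q_j(\omega(G\setminus T))\le(n+1)^k .
\]
For each outcome, keep only the sets $T\subseteq G\setminus B$. For them $\omega(G\setminus T)=\omega(G)$. Choose the elements of $T$ one after another. At each choice at most $n+k$ labels are excluded, and $q_j\le1$. So the sum is at least $(V-n-k)_+^k/k!$. Since $k!\le k^k$,
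\begin{equation}\label{eq:V}
1+\|V\|_{L^k}\le1+n+k+(n+1)k\le(n+2)(k+1).
\end{equation}

\emph{Step 2: comparison of $|\Lambda|$ with $U$.}
Let $\mc E_T$ be the event that $t_{G\setminus T}\le\rho/2$ and no label of $T$ violates $\omega(G\setminus T)$. On $\mc E_T$ we have $\omega(G)=\omega(G\setminus T)$.

Condition on the vectors $c_j$ $(j\notin T)$, suppose $t_{G\setminus T}\le\rho/2$, and evaluate $u_j,q_j$ at $\omega(G\setminus T)$. Then $\mc E_T$ has conditional probability $\prod_{j\in T}(1-q_j)$. The event $\mc E_T\cap\{T\subseteq\Lambda\}$ has conditional probability
\[
\prod_{j\in T}(u_j-q_j)\le\prod_{j\in T}u_j\cdot\prod_{j\in T}(1-q_j).
\]
Consequently,
\[
\sum_T\Pb\big(\mc E_T\cap\{T\subseteq\Lambda\}\big)
\le\Ex\sum_T1_{\mc E_T}\prod_{j\in T}u_j(\omega(G))\le\frac{\Ex\,U^k}{k!}.
\]
By Lemma~\ref{lem:core}(ii), the event on the left occurs for every $T\subseteq\Lambda\setminus B$. There are at least $(|\Lambda|-n-k)_+^k/k!$ such sets. Hence
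\begin{equation}\label{eq:U}
\big\||\Lambda|\big\|_{L^k}\le n+k+\|U\|_{L^k}.
\end{equation}

\emph{Step 3: comparison of $U$ with $V$.}
Almost surely, $(c_1,\ldots,c_m)$ lies in the support of its law. Fix such an outcome with $t_G\le\rho/2$. By Lemma~\ref{lem:chart}(ii), choose $x$ with $|s_j(x)-p_j(z_G)|<\rho/2$ for all $j$ and all coefficient values. Here and in the rest of this step, $x$ and $\omega(G)$ are held fixed.

For the given outcome, $s_j(x)>-\rho$ for all $j\in G$. This is an open condition on the coefficients, so it has positive probability. Thus $x\in Z_i(\rho)$ whenever $L_i\subseteq G$. The choice of $x$ also gives
\[
u_j(\omega(G))\le\Pb(s_j(x)\le\rho),\qquad \Pb(s_j(x)<-\rho)\le q_j(\omega(G)).
\]
By \eqref{eq:mu}, $\sum_{j\in L_i}u_j(\omega(G))\le\gamma(\rho)(1+V)$ whenever $L_i\subseteq G$. Since $G$ is a union of at most $N$ such sets, $U\le N\gamma(\rho)(1+V)$ almost surely. Together with \eqref{eq:V} and \eqref{eq:U}, this proves the claim.
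\end{proof}

\subsection{Finding all GNEs}
At level $\ell$ we solve $R_\ell=(N+1)|\mc C|\,\nu^n2^{\ell n}$ programs, one for each $\tau\in\mc C$, each $y\in Y_\ell$ and each of the $N+1$ sets $G=[m],L_1,\ldots,L_N$. Summing over these programs, define
\[
W_\ell=\sum_{G,\tau,y}\big(1+|\Lambda(G,\tau,y)|\big)^n\ \ge\ R_\ell .
\]
A set $\Lambda$ has at most $(1+|\Lambda|)^{n_i}$ subsets of size at most $n_i$, and a core has at most $n+1$ labels. Therefore
\begin{equation}\label{eq:size}
|\mc P^{(\ell)}|+\sum_{i=1}^N|L_i^{(\ell)}|\le(n+1)W_\ell .
\end{equation}
Every level is correct by Theorem~\ref{thm:exact}, so we look for the one with the smallest $W_\ell$. This needs no knowledge of $\mu$ or of the laws of the coefficients.

\begin{alg}\label{alg}
Given a GNEP \eqref{eq:GNEP}--\eqref{eq:ql}, start with $\ell=0$.
\begin{itemize}
\item[Step 1] For each of the $R_\ell$ programs at level $\ell$, compute a core and the nearly active set. Put $W=\min\{W_0,\ldots,W_\ell\}$.
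\item[Step 2] If $R_{\ell+1}<W$, increase $\ell$ by one and return to Step~1.
\item[Step 3] Choose $\ell^*\le\ell$ with $W_{\ell^*}=W$. Form $\mc P'=\mc P^{(\ell^*)}$ and $L_i'=L_i^{(\ell^*)}$.
\item[Step 4] Describe $X$ and the sets $X_i(x_{-i})$ by the constraints in $L_1',\ldots,L_N'$. Run the branch solver for each $J\in\mc P'$, and output the union of the results.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:main}
Consider a GNEP \eqref{eq:GNEP}--\eqref{eq:ql} whose coefficient vectors $c_j$ are fixed, or random and independent. Let $\mu$ be given by \eqref{eq:mu}.
\begin{itemize}
\item[(i)] Steps 1--3 always terminate. The sets $L_i'$ define the same game, and $\mc K=\bigcup_{J\in\mc P'}\mc K_J$ with $\mc P'\subseteq\mc P$. If $\mc K$ is finite, Step~4 returns all GNEs, or the empty set if there are none.
\item[(ii)] There is a constant $C_0=C_0(n,d)$ such that, for every integer $k\ge1$,
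\[
\Big\|\,|\mc P'|+\sum_{i=1}^N|L_i'|\,\Big\|_{L^k}\le(C_0k\mu)^n .
\]
In particular, $O(\mu^n)$ branches and constraints remain. This bound is deterministic for a fixed game and holds in expectation for a random one.
\item[(iii)] Steps 1--3 can be carried out in $O(m\mu^n)$ expected operations.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The loop ends because $R_\ell\to\infty$ and $W\le W_0$. The rest follows from Theorems~\ref{thm:exact} and~\ref{thm:branch} and the inclusion $\mc S\subseteq\mc K$.

(ii) Suppose the loop ends at level $\ell$. For $\ell'>\ell$ we have $W_{\ell'}\ge R_{\ell+1}\ge W$. So $W$ is the minimum of $W_{\ell'}$ over all levels $\ell'\in\N$.

Given $0<\rho\le1$, choose $\ell'$ with $\rho/4<4^{-\ell'}\le\rho$. Then $2^{\ell'}\gamma(4^{-\ell'})\le2\gamma(\rho)/\sqrt\rho$. By Minkowski's inequality and Proposition~\ref{prop:moment} with exponent $nk$,
\[
\|W\|_{L^k}\le\|W_{\ell'}\|_{L^k}\le R_0\Big(2N(n+2)(nk+1)\,2^{\ell'}\gamma(4^{-\ell'})\Big)^n .
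\]
Taking the infimum over $\rho$ gives
\begin{equation}\label{eq:W}
\|W\|_{L^k}\le R_0\big(4N(n+2)(nk+1)\mu\big)^n .
\end{equation}
Now use \eqref{eq:size} and $N\le n$.

(iii) At the last level $\ell$ we have $R_\ell\le W_\ell$. Also $R_\ell<W_{\ell'}$ for all $\ell'<\ell$, since the loop did not end earlier. Hence $R_\ell\le W$, and at most $R_0+\cdots+R_\ell\le2W$ programs are solved.

Let $\mathrm{val}(G)$ be the optimal value of \eqref{eq:prox}. It is monotone in $G$. If $F\subseteq G$ and $\mathrm{val}(F)=\mathrm{val}(G)$, then $\omega(F)=\omega(G)$ by uniqueness of the minimizer. With Lemma~\ref{lem:core}(i), it follows that $\mathrm{val}(G\cup\{j\})>\mathrm{val}(G)$ exactly when $j$ violates $\omega(G)$. So $\mathrm{val}$ is an LP-type problem, and its cores have bounded size.

A comparison between the values of two sets of bounded size is a first-order sentence of bounded size. So is the test $j\in\Lambda(G,\tau,y)$, once a core is known. By Section~\ref{ssc:tools}, each program costs $O(m)$ expected operations.

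In Step~3, finding $J^0$ costs $O(m)$. Listing the branches and labels and removing duplicates costs $O(W\log W)$, which is $O(mW)$ because $W\le W_0=O(m^n)$. The total expected cost is $O(m\,\Ex W)$, and \eqref{eq:W} completes the proof.
\end{proof}

The screening never uses the objectives or the finiteness of $\mc K$. So Step~4 can be replaced by any exact method for the reduced game.

\begin{corollary}\label{cor:cad}
In the setting of Theorem~\ref{thm:main}, with no assumption on $\mc K$, one can decompose $\mc S$ into finitely many connected cells in $O(m\mu^n+\mu^{C})$ expected operations, where $C$ depends only on $n$. This decides whether $\mc S$ is empty, finite or infinite, and it gives a GNE in every connected component of $\mc S$.
\end{corollary}

\begin{proof}
Run Steps 1--3. Compute a cylindrical decomposition of the space of pairs $(x,x')\in\re^n\times\re^n$ for the polynomials
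\[
g_j(x),\qquad g_j(x_i',x_{-i}),\qquad f_i(x_i',x_{-i})-f_i(x)\qquad(i\in[N],\ j\in L_i').
\]
A point $x$ is a GNE exactly when a fixed Boolean condition on their signs holds for all $x'$. So $\mc S$ is a union of cells of the induced decomposition of $\re^n$, and these cells can be read off from the signs. The cost is polynomial in $1+\sum_i|L_i'|$. Its expectation is bounded by Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Randomly perturbed constraints}\label{sec:smooth}

Let $0<\sigma\le1$. Suppose $|E_j|\ge2$, and that every polynomial with exponents in $E_j$ satisfies \eqref{eq:ql} for the players who use $g_j$. We consider three laws for $c_j$, in which $\bar c_j$ is an arbitrary unit vector.
\begin{itemize}
\item[(L)] The vector $c_j$ has a positive density on the unit sphere whose logarithm is $(1/\sigma)$-Lipschitz. The \emph{Laplace density}, proportional to $\exp(-\|c-\bar c_j\|/\sigma)$, is an example.
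\item[(G)] The vector $c_j$ is Gaussian with mean $\bar c_j$ and covariance $\sigma^2I$.
\item[(U)] The vector $c_j$ is uniform in the ball of radius $\sigma$ about $\bar c_j$.
\end{itemize}
The normalization $\|\bar c_j\|=1$ is no restriction, since constraints can be rescaled. The sets $E_j$ allow the noise to respect sparsity, and a shared constraint stays shared.

\begin{theorem}\label{thm:smooth}
Let $c_1,\ldots,c_m$ be independent. Suppose that all but $m_0$ of them follow the same one of the models {\rm(L)}, {\rm(G)}, {\rm(U)}, the others being arbitrary. Let $D_0$ be the least $|E_j|$ among the perturbed constraints. Then $\mu=O\big((1+m_0)\sqrt H\big)$, where
\[
H=\begin{cases}
1/\sigma&\text{for {\rm(L)}},\\
\sqrt{\log m}/\sigma+\log m&\text{for {\rm(G)}},\\
m^{2/(D_0+1)}/\sigma&\text{for {\rm(U)}}.
\end{cases}
\]
So for bounded $m_0$, Algorithm~\ref{alg} keeps $O(\min\{m,\sqrt H\}^n)$ branches and constraints in expectation.
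\end{theorem}

\begin{proof}
It suffices to find $\rho\in(0,1]$ with $1/\rho=O(H)$ such that
\begin{equation}\label{eq:ratio}
\Pb(s_j(x)\le\rho)=O\big(\Pb(s_j(x)<-\rho)+1/m\big)
\end{equation}
for every $x\in\re^n$ and every perturbed $j$. Indeed, summing over $j$ then gives $\gamma(\rho)\le m_0+O(1)$.

Fix $x$ and $j$. Let $D=|E_j|$, $v=v_{E_j}(x)$, $w=v/\|v\|$ and $\xi=w^Tc_j$. Then $s_j(x)=\beta\xi/\|c_j\|$ with $\beta=\|v\|/\|v\|_\infty\ge1$. For any $r>0$, it follows that
\begin{equation}\label{eq:xi}
\begin{aligned}
\Pb(s_j(x)\le\rho)&\le\Pb(\xi\le\rho r)+\Pb(\|c_j\|>r),\\
\Pb(\xi<-\rho r)&\le\Pb(s_j(x)<-\rho)+\Pb(\|c_j\|>r).
\end{aligned}
\end{equation}

(L) Let $\varphi$ be the density of $c_j$. The latitude $\vartheta=\arcsin\xi$ has density proportional to
\[
(\cos t)^{D-2}\int\varphi(w\sin t+w'\cos t)\,dw',
\]
where $w'$ runs over the unit sphere of $w^\perp$. On $[-1,1]$, the logarithm of this function is Lipschitz with constant $1/\sigma+2D$. Take $\rho=\sigma/6$ and $a=\arcsin(\rho/\beta)\le\sigma/3$. Shifting by $2a$ gives
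\[
\Pb(|s_j(x)|\le\rho)=\Pb(|\vartheta|\le a)\le e^{1+2D}\,\Pb(-3a\le\vartheta<-a)\le e^{1+2D}\,\Pb(s_j(x)<-\rho).
\]

(G) Take
\[
h=1+\sqrt{2\log m},\qquad r=1+\sigma\big(|\N^n_d|^{1/2}+h\big),\qquad \rho=\frac{\sigma}{2rh}.
\]
By Gaussian concentration, $\Pb(\|c_j\|>r)\le e^{-h^2/2}\le1/m$. Let $\Phi$ be the standard normal distribution function. For $t\ge-h$ we have $\Phi'(t)\le e^{3/2}\Phi'(t-1/h)$. Integrating gives
\[
\Phi(t+1/h)\le\Phi(-h)+5\Phi(t)\le1/m+5\Phi(t)\qquad(t\in\re).
\]
The variable $\xi$ is normal with standard deviation $\sigma$, and $2\rho r=\sigma/h$. So $\Pb(\xi\le\rho r)\le1/m+5\Pb(\xi<-\rho r)$, and \eqref{eq:xi} gives \eqref{eq:ratio}.

(U) The variable $(\xi-w^T\bar c_j)/\sigma$ has density proportional to $(1-t^2)_+^{(D-1)/2}$. Its distribution function $F(t)$ is therefore within constant factors of $\min\{1,(1+t)_+\}^{(D+1)/2}$. Hence $F(t+a)=O(F(t)+a^{(D+1)/2})$ for all $t$ and all $a>0$. Take $a=m^{-2/(D_0+1)}$, $r=2$ and $\rho=\sigma a/4$. Since $\|c_j\|\le2$ and $a^{(D+1)/2}\le1/m$, inequality \eqref{eq:xi} gives \eqref{eq:ratio}.

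The last claim follows from Theorem~\ref{thm:main}(ii) and $\mu\le m+1$.
\end{proof}

\begin{remark}
Fix $\sigma$ and $m_0$. By Corollary~\ref{cor:cad}, the set $\mc S$ is computed in expected time $O(m)$ in model (L), and $m(\log m)^{O(1)}$ in model (G). In model (U), if all constant and linear coefficients are perturbed, then $D_0\ge n+1$. The expected number of branches is then $O(m^{n/(n+2)}\sigma^{-n/2})$, which is sublinear in $m$. By contrast, if all entries of the $a_{i,j}$ are perturbed and $|L_i|\ge n_i$, then $|\mc P|=\prod_i\binom{|L_i|}{n_i}$ almost surely.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Assume $d\ge2$ and $n_i\le n/2$ for all $i$. Let $\pi$ be the cyclic shift of $[n]$ by $\lfloor n/2\rfloor$. Since $|k-\pi(k)|\ge\lfloor n/2\rfloor\ge n_i$ for all $i$, the coordinates $x_{[k]}$ and $x_{[\pi(k)]}$ belong to different players.

For an integer $M\ge1$, put $\Delta=1/M$ and define a game $\Gamma_M$ as follows. The objectives are $f_i=\mathbf 1^Tx_i$. For each $k\in[n]$, the owner of $x_{[k]}$ has the constraints
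\[
\bar g_{k,r}(x)=27\big(x_{[\pi(k)]}-r\Delta\big)^2+\Delta^2\big(x_{[k]}-2\big)\ge0\qquad(r=0,\ldots,M-1).
\]
There are $m=nM$ constraints, and every player solves a linear program. Call a family $\mc P'\subseteq\mc P$ \emph{sufficient} if $\mc S\subseteq\bigcup_{J\in\mc P'}\mc K_J$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $n_i\le n/2$ for all $i$.
\begin{itemize}
\item[(i)] The game $\Gamma_M$ has a finite KKT set. The number of its GNEs and the size of each sufficient family are both at least $(m/n)^n\ge(\mu/(n+1))^n$.
\item[(ii)] There is $\sigma_0=\sigma_0(n,d)>0$ with the following property. For $\sigma\le\sigma_0$ and $\bar m\ge n$, some $\Gamma_M$ with at most $\bar m$ constraints has $\Omega(\min\{\bar m,\sigma^{-1/2}\}^n)$ GNEs in expectation after its normalized constraints are perturbed by Laplace, Gaussian or uniform noise. The same bound holds for the expected size of a smallest sufficient family.
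\end{itemize}
\end{theorem}

\begin{proof}
Consider quasi-linear constraints $g_{k,r}=\bar g_{k,r}+e_{k,r}$. Let $\|e\|_1$ be the sum of the absolute values of the coefficients of $e$. For $\mathbf r\in\{0,\ldots,M-1\}^n$, define the box
\[
Q_{\mathbf r}=\big\{x:\ r_k\Delta\le x_{[\pi(k)]}\le(r_k+\tfrac13)\Delta\ \text{ for all }k\big\}\subseteq Q .
\]
These boxes are pairwise disjoint. Call $\mathbf r$ \emph{good} if
\begin{equation}\label{eq:good}
\|e_{k,r}\|_1\le\frac{\Delta^2}{4n}\big(1+(r-r_k)^2\big)\qquad\text{for all }k,r .
\end{equation}
We claim that if $\mathbf r$ is good, then $Q_{\mathbf r}$ contains a GNE that lies in only one set $\mc K_J$, namely the one for which $J$ consists of the labels $(k,r_k)$.

On $Q_{\mathbf r}$ we have $|e_{k,r}|\le\|e_{k,r}\|_1$. The polynomial $\bar g_{k,r_k}$ is at most $-\Delta^2$ on the facet $x_{[\pi(k)]}=r_k\Delta$, and at least $\Delta^2$ on the opposite facet. By \eqref{eq:good}, $g_{k,r_k}$ has the same signs there. The Poincar\'e--Miranda theorem gives $\hat x\in Q_{\mathbf r}$ with $g_{k,r_k}(\hat x)=0$ for all $k$. For $r\ne r_k$ we have $|\hat x_{[\pi(k)]}-r\Delta|\ge\frac23|r-r_k|\Delta$. So $\bar g_{k,r}(\hat x)\ge10(r-r_k)^2\Delta^2$, and $g_{k,r}(\hat x)>0$ by \eqref{eq:good}.

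Thus $\hat x$ is feasible, and player $i$ has exactly $n_i$ active constraints. Their normals are the rows of $\Delta^2(I+F)$, where all entries of $F$ are at most $1/(4n)$ in absolute value. By the Neumann series, $I+F$ is invertible and $\|(I+F^T)^{-1}\mathbf 1-\mathbf 1\|_\infty\le1/3$. So the player has a unique multiplier vector, and it is positive on all active constraints. The players' problems are convex, so $\hat x$ is a GNE. Also, $\hat x\in\mc K_J$ forces each $J_i$ to be the active set of player $i$. This proves the claim. Hence the number of GNEs and the size of a sufficient family are both at least the number of good vectors $\mathbf r$.

(i) Here $e_{k,r}=0$, so all $M^n$ vectors are good. Moreover, $\mu\le nM+1\le(n+1)M$. At a KKT point, for each $k$ some $\bar g_{k,r}$ must vanish, because the gradients of the objectives equal $\mathbf 1$. Each such equation expresses $x_{[k]}$ as a polynomial of degree two in $x_{[\pi(k)]}$. Going around a cycle of $\pi$ of length $l$ gives a univariate equation of degree $2^l$ for $x_{[k]}$. So $\mc K$ is finite.

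(ii) In each of the three models, $\Ex\|c_j-\bar c_j\|=O(\sigma)$. For the Laplace density, this holds because a spherical cap of radius $t\le2$ has measure of order $t^{|E_j|-1}$. The coefficient vector of $\bar g_{k,r}$ has norm at most $70$. Multiplying each perturbed constraint by this norm, we get $\Ex\|e_{k,r}\|_1\le C_1\sigma$ with $C_1=C_1(n,d)$. By Markov's inequality, a given $\mathbf r$ fails to be good with probability at most
\[
n\sum_{t\in\mathbb Z}\frac{4nC_1\sigma M^2}{1+t^2}\le16n^2C_1\sigma M^2 .
\]
Take $\sigma_0=\min\{1,1/(32n^2C_1)\}$ and $M=\min\{\lfloor\bar m/n\rfloor,\lfloor\sqrt{\sigma_0/\sigma}\rfloor\}$. The expected number of good vectors is then at least $M^n/2$.
\end{proof}

\section{Conclusion and Discussions}\label{sec:con}

The conclusion of \cite[Theorem~4.6]{CNTZ} holds, under the same hypothesis, with $O(\mu^n)$ branches in place of the full family $\mc P$. Under log-Lipschitz noise, the expected number of branch problems and the expected number of constraints in each are bounded independently of $m$. For the dimensions and degrees of Section~\ref{sec:lower}, the worst expected number of necessary branches over games with at most $m$ constraints then has exact order $\min\{m,\sigma^{-1/2}\}^n$.

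These results concern many constraints in a fixed dimension. The constants grow at least exponentially with $n$, the operation counts assume exact arithmetic, and we have not tested the algorithm numerically. The bounds for noisy data refer to the exact equilibria of the perturbed game. We have not determined the sharp exponent when $d=1$ or when one player owns more than half of the variables.

\end{document}
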